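# A Sharp Evidence Bound for Well-Conditioned Latent Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent tree model, each observed variable generally depends on all the others. We ask how many of them are needed to predict it. We work under the hypothesis of the spectral algorithm of Parikh, Song and Xing: hidden variables have $k$ states, and the joint table of every pair of observed leaves has $k$th singular value at least $\sigma$. For fixed $k\ge2$ and $0<\sigma<1/k$, we show that any evidence set can be replaced by a subset of size

$$4^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$$

at a cost of at most $\epsilon$ in expected log loss, as $\epsilon\to0$. The bound does not depend on the size, depth or degree of the tree, and the constant 4 is optimal. Under the same hypothesis, and for a fixed observed alphabet, we deduce that $\epsilon^{-2-o(1)}\log n$ samples suffice to predict each of the $n$ leaves from every set of other leaves, with average $\ell_1$ error $\epsilon$. The algorithm uses only triple marginals and is not given the tree.

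## 1 Introduction

Latent tree models explain the dependence among $n$ observed variables by a tree of hidden ones. Summing out the hidden variables typically leaves a complete graph, so every observed variable carries information that the others do not. Parikh et al. (2011) showed that this dense distribution can be rebuilt from marginals of triples. Their guarantee assumes that all pairwise tables are well conditioned. Their main motivation is inference, and their stock experiment predicts one variable from evidence sets of increasing size.

That guarantee concerns the joint distribution, and its sample size grows with $n$. A single prediction may be much simpler than the joint distribution. This suggests a question: *under the same hypothesis, how much of the evidence can a prediction actually use?*

For chains, short windows suffice. Sharan et al. (2018) prove this on average over time for any hidden Markov model. Golowich et al. (2023) obtain windows of length $O(\log(1/\epsilon))$ when the observations are informative. In a tree, however, the number of distant leaves grows while their individual influence decays. Abbe et al. (2021), following Mossel et al. (2016), control this competition for symmetric binary models on regular and Galton–Watson trees. Gascuel & Steel (2010) and Fan & Roch (2018) treat trees of bounded height, and show that well-spread leaves determine the root when the tree branches densely near it. They do not compare a subset with the full evidence when the root remains uncertain.

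Learning for the purpose of prediction was studied by Bresler & Karzand (2020) and Boix-Adserà et al. (2021). They obtain $O(\log n)$ sample bounds for fully observed zero-field Ising trees, without a lower bound on correlations, for evidence sets of bounded size. Choo et al. (2022) treat latent zero-field Ising trees, with bounds polynomial in the number of leaves involved.

In this paper, we answer the question for arbitrary topologies and conditional probability tables (CPTs), assuming a fixed number of hidden states and a fixed lower bound on the conditioning of all pairs. The worst-case number of leaves needed for excess log loss $\epsilon$ is $4^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$ (Theorem 1). This exceeds every power of $\log(1/\epsilon)$, so trees behave differently from chains, but it is smaller than every power of $1/\epsilon$. We know of no earlier bound for this class that is independent of $n$.

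Two applications follow under the same assumptions. For a fixed observed alphabet, all single-target queries can be learned from a nearly optimal number of samples, logarithmic in $n$ (Theorem 2). Replacing the model by a fully observed Bayesian network, to constant KL error, takes in-degree $n^{\Theta(1/\log\log n)}$ in the worst case (Theorem 3).

We first show that evidence which nearly determines a hidden variable suppresses the value of further evidence below it. We then select leaves so that each doubling of their number buys one more such suppression.

## 2 Concave Potentials

Logarithms are natural, and $\sigma_k(\cdot)$ is the $k$th largest singular value. A *potential* is a continuous concave function $\phi$ on $\mathbb R_+^k$ that is homogeneous of degree one. Every potential satisfies $\phi(p+p')\ge\phi(p)+\phi(p')$. The basic example is $\sqrt{p_hp_{h'}}$.

We need two more examples. We check concavity at a positive point $p$, along a direction written as $(p_hy_h)_h$. For positive linear $F,G$ we use

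$$(\sqrt{FG})''=-\tfrac14\sqrt{FG}\,(F'/F-G'/G)^2 .$$

First, for $\alpha,\beta\in\mathbb R_+^k$, the function

$$\sum_{h,h'}\sqrt{\alpha_h\beta_{h'}}\sqrt{p_hp_{h'}}-\sqrt{(\alpha\cdot p)(\beta\cdot p)}\tag{1}$$

is a potential. We may assume $\alpha,\beta\neq0$. The weights $w_{hh'}=\alpha_h\beta_{h'}p_hp_{h'}/((\alpha\cdot p)(\beta\cdot p))$ sum to one, and the second derivative of (1) is

$$-\tfrac14\sqrt{(\alpha\cdot p)(\beta\cdot p)}\Big[\sum\sqrt{w_{hh'}}(y_h-y_{h'})^2-\Big(\sum w_{hh'}(y_h-y_{h'})\Big)^2\Big].$$

The bracket is nonnegative by $\sqrt w\ge w$ and Jensen's inequality.

Second, with $|p|=\sum_hp_h$, the function

$$2\sum_{h<h'}\sqrt{p_hp_{h'}}-\sum_hp_h\log(|p|/p_h)\tag{2}$$

is a potential. Its second derivative is $-\sum_{h<h'}\big(\frac12\sqrt{p_hp_{h'}}-p_hp_{h'}/|p|\big)(y_h-y_{h'})^2$, and $|p|\ge2\sqrt{p_hp_{h'}}$.

## 3 Latent Tree Graphical Models (LTMs)

An LTM is a distribution that is Markov on a finite tree. The $n$ leaves are observed and have $S\ge k$ states. The internal nodes are hidden and have $k$ states. CPTs may contain zeros. The model is *$\sigma$-conditioned* if

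$$\sigma_k(\mathbb P[X_i,X_j])\ge\sigma\quad\text{for all leaves }i\ne j.\tag{3}$$

In Theorem 1 of Parikh et al. (2011), this is the condition $\alpha\ge\sigma^4$. The singular values of a probability table sum to at most one, so $\sigma\le1/k$.

**Queries.** A query $(i,E)$ consists of a target leaf $i$ and a set $E$ of other leaves. A subset $W\subseteq E$ is *$\epsilon$-sufficient* if $I(X_i;X_E\mid X_W)\le\epsilon$. This conditional mutual information is the expected log loss incurred by ignoring $E\setminus W$. Let $J(\epsilon)$ be the supremum, over all $\sigma$-conditioned LTMs and all queries, of the least size of an $\epsilon$-sufficient set.

**Rooting.** Fix a query with $|E|\ge2$. Keep the subtree spanning $E\cup\{i\}$, suppress nodes of degree two, and split nodes of higher degree into identical copies of degree three. Hang the tree from $i$, and let $\rho$ be the neighbor of $i$. Every hidden node now has two children. We write $j\wedge j'$ for the lowest common ancestor of two leaves.

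**Heights.** Let $\boldsymbol D_v=\operatorname{diag}\mathbb P[X_v]$. By (3), all hidden states have positive probability. We omit observed states of probability zero. Put

$$\boldsymbol C_{uv}=\boldsymbol D_u^{-1/2}\mathbb P[X_u,X_v]\boldsymbol D_v^{-1/2},\qquad \boldsymbol A_v=\boldsymbol D_i^{1/2}\boldsymbol C_{iv}.$$

Both have spectral norm at most one, since conditional expectation contracts $L^2$. The *height* of a hidden node is $t(v)=-\log\det(\boldsymbol A_v^\top\boldsymbol A_v)$, a version of the log-determinant distance (Steel, 1994).

Let $v$ be a hidden node and $j$ a leaf, both below $u$. The Markov property gives $\boldsymbol A_v=\boldsymbol A_u\boldsymbol C_{uv}$ and $\mathbb P[X_i,X_j]=\boldsymbol A_u\boldsymbol C_{uj}\boldsymbol D_j^{1/2}$. Hence

$$t(v)-t(u)=-\log\big((\det\boldsymbol C_{uv})^2\big)\ge0,\qquad \sigma_k(\boldsymbol C_{uv})^{-2}\le e^{t(v)-t(u)},\tag{4}$$

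$$\sigma_k(\boldsymbol C_{uj})\ge\sigma,\qquad 0\le t(u)\le\bar t:=2k\log(1/\sigma).\tag{5}$$

Heights are observable. With $d_{xy}=-2\sum_{s\le k}\log\sigma_s(\mathbb P[X_x,X_y])$,

$$t(j\wedge j')=\tfrac12(d_{ij}+d_{ij'}-d_{jj'}).\tag{6}$$

Indeed, let $v=j\wedge j'$ and $\boldsymbol B_x=\mathbb P[X_x,X_v]\boldsymbol D_v^{-1/2}$. Each of the three tables equals $\boldsymbol B_x\boldsymbol B_y^\top$, so $e^{-d_{xy}}=\det(\boldsymbol B_x^\top\boldsymbol B_x)\det(\boldsymbol B_y^\top\boldsymbol B_y)$.

## 4 Screening of Evidence

For a set $A$ of leaves below a hidden node $u$, define the Bhattacharyya coefficients

$$Z_u^{ab}(A)=\sum_{x_A}\sqrt{\mathbb P[x_A|X_u=a]\,\mathbb P[x_A|X_u=b]},\qquad Z_u(A)=\max_{a\ne b}Z_u^{ab}(A).$$

For $A\subseteq B$, both below $u$, we measure the value of the additional evidence by

$$\Delta_u(A,B)=\max_{a\ne b}\big(Z_u^{ab}(A)-Z_u^{ab}(B)\big).$$

Tracking this difference along a tree is the idea of Abbe et al. (2021) for symmetric binary channels. The potential (1) lets us do so for arbitrary CPTs, and across a whole path in one step.

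**Lemma 1.**

*(a) Let $v$ be a hidden descendant of $u$. Let $A\subseteq B$ lie below $v$, and let $Y$ consist of leaves below $u$ but not below $v$. Then*
$$\Delta_u(Y\cup A,\,Y\cup B)\le k\,Z_u(Y)\,\Delta_v(A,B).$$

*(b) For $A\subseteq B\subseteq E$, we have $I(X_i;X_B|X_A)\le k\,\Delta_\rho(A,B)$.*

*Proof.* Write $p^x=(\mathbb P[x|X_v=h])_h$ and

$$\operatorname{Gap}[\phi]=\sum_{x_A}\phi(p^{x_A})-\sum_{x_B}\phi(p^{x_B}).$$

This is linear in $\phi$. It is nonnegative for potentials, because $p^{x_A}$ is the sum of $p^{x_B}$ over the extensions $x_B$ of $x_A$. In particular, adding evidence cannot increase $Z$, and $0\le\Delta\le1$. Also $\operatorname{Gap}[\sqrt{p_hp_{h'}}]\le\Delta_v(A,B)$, with value zero when $h=h'$.

(a) Put $\alpha^y_h=\mathbb P[X_Y=y,X_v=h|X_u=a]$, and define $\beta^y$ likewise with $b$. By (1) and Cauchy–Schwarz,

$$\begin{aligned}Z_u^{ab}(Y\cup A)-Z_u^{ab}(Y\cup B)&=\sum_y\operatorname{Gap}\big[\sqrt{(\alpha^y\cdot p)(\beta^y\cdot p)}\big]\\&\le\Delta_v(A,B)\sum_y\sum_{h,h'}\sqrt{\alpha^y_h\beta^y_{h'}}\le k\,Z_u^{ab}(Y)\,\Delta_v(A,B).\end{aligned}$$

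(b) Take $v=\rho$ and $\pi=\mathbb P[X_\rho]$, and evaluate (2) at $(\pi_hp_h)_h$. The gap of its entropy term is $I(X_\rho;X_B|X_A)$. This is therefore at most $2\sum_{h<h'}\sqrt{\pi_h\pi_{h'}}\,\Delta_\rho(A,B)\le k\Delta_\rho(A,B)$. Data processing passes from $X_\rho$ to $X_i$. ∎

## 5 Selection Algorithm for LTMs

Lemma 1 is useful where $Z_u(Y)$ is small. We now identify such sets $Y$ and arrange for many of them along every path to an omitted leaf.

### 5.1 Spread Sets

Fix an integer $g\ge6$, and put

$$\delta=2^{-g},\qquad \ell=\lfloor\bar t/\delta\rfloor,\qquad K=\lceil(\sigma\delta)^{-2}\rceil.$$

Let $\tilde t$ be approximate heights: they lie in $[0,\bar t]$, do not decrease down the tree, and are within $\delta$ of $t$. One may take $\tilde t=t$. A hidden node has *level* $\lambda(u)=\lfloor\tilde t(u)/\delta\rfloor$ and *capacity* $c(u)=K2^{\ell-\lambda(u)}$. For hidden $w$ at or below $u$,

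$$t(w)-t(u)\le(\lambda(w)-\lambda(u)+3)\,\delta.\tag{7}$$

A subset of $E$ is *spread* if it has at most $c(u)$ elements below each hidden $u$. Let $r(v)$ be the largest size of a spread set below $v$. Then $r=1$ at leaves. Since capacities do not increase down the tree, a node $u$ with children $w,w'$ has

$$r(u)=\min\{c(u),\,r(w)+r(w')\}.\tag{8}$$

The next lemma adapts the second moment argument of Gascuel & Steel (2010) and Fan & Roch (2018).

**Lemma 2.** *If $Y$ is a spread set below $u$ and $|Y|\ge\delta\,c(u)$, then $Z_u(Y)\le8\sqrt{g\delta}$.*

*Proof.* Let $\pi=\mathbb P[X_u]$, and fix states $a\ne b$ with $\pi_a\le\pi_b$. By (5), each $j\in Y$ has a function $f_j(X_j)$ with

$$\mathbb E[f_j|X_u]=\mathbf 1\{X_u=a\},\qquad\mathbb Ef_j^2\le\pi_a/\sigma^2.$$

Let $j\neq j'$ and $w=j\wedge j'$. Since $\boldsymbol C_{uw}$ is invertible, only one function $F(X_w)$ satisfies $\mathbb E[F|X_u]=\mathbf 1\{X_u=a\}$. Both $\mathbb E[f_j|X_w]$ and $\mathbb E[f_{j'}|X_w]$ equal this function. By conditional independence and (4),

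$$\mathbb Ef_jf_{j'}=\mathbb EF^2\le\pi_ae^{t(w)-t(u)}.$$

Now draw $j,j'$ independently and uniformly from $Y$. Let $M=\lambda(j\wedge j')-\lambda(u)$, with $M=0$ if $j=j'$. If $M\ge m\ge1$, then $j'$ lies below the topmost ancestor of $j$ whose level is at least $\lambda(u)+m$. At most $2^{-m}c(u)$ elements of $Y$ lie there, so $\Pr[M\ge m]\le2^{g-m}$. Comparison with a shifted geometric variable gives

$$\mathbb Ee^{\delta M}\le e^{g\delta}/(2-e^\delta)\le e^{(g+2)\delta}.$$

Let $f$ be the average of the $f_j$. Using (7) and $|Y|\ge\delta K$,

$$\frac{\mathbb E(f-\mathbf 1\{X_u=a\})^2}{\pi_a}=\frac{\mathbb Ef^2}{\pi_a}-1\le\frac1{\sigma^2|Y|}+e^{(g+5)\delta}-1\le(2g+11)\delta\le4g\delta .$$

By Markov's inequality and $\pi_a\le\pi_b$, the test $f>1/2$ errs with probability at most $16g\delta$ under each of $a$ and $b$. Cauchy–Schwarz on its two outcomes gives $Z_u^{ab}(Y)\le2\sqrt{16g\delta}$. ∎

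### 5.2 Selection Algorithm

The algorithm descends the tree and accumulates the evidence available in side branches. It stops once it has passed $R$ stretches to which Lemma 2 applies.

---
**Algorithm 1** Evidence Selection

**In:** Rooted binary tree on $E$, heights $\tilde t$, integers $g\ge6$ and $R\ge1$
**Out:** $W\subseteq E$

Compute $r$ by (8), set $W=\emptyset$, and call Visit$(\rho,0,0)$.

Visit$(u,m,s)$:

1. If $u$ is a leaf or $m=R$, add to $W$ any spread set of size $r(u)$ below $u$, and return.
2. For each child $w$ of $u$, with sibling $w'$, put $s'=s+r(w')/c(u)$.
   - If $s'\ge\delta$, call Visit$(w,m+1,0)$.
   - Otherwise, if $w$ is hidden and $\lambda(w)>\lambda(u)$, call Visit$(w,m,0)$.
   - Otherwise, call Visit$(w,m,s')$.

---

Nodes at which step 1 returns are *terminal*. The resets of $s$ divide the strict ancestors of a terminal node into consecutive *runs*, each within one level. A run is *complete* if its sum reached $\delta$. A path has at most $R$ complete runs, and exactly $R$ if its terminal node is hidden. It has at most one incomplete run per level.

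### 5.3 Evidence Complexity

**Proposition 1.** *Let $\kappa=8k\sqrt{g\delta}$. In a $\sigma$-conditioned LTM, every output of Algorithm 1 satisfies*

$$|W|\le K(2e^\delta)^{R+\ell+1},\qquad I(X_i;X_E|X_W)\le k^2\,|W|\,\kappa^R .\tag{9}$$

*Proof.* **Size.** Send a unit flow down from $\rho$, dividing it between children $w,w'$ in the ratio $r(w):r(w')$. By (8) and $r(w)\le c(u)$,

$$r(w)+r(w')\le r(u)\,(1+r(w')/c(u)).$$

The flow into a terminal node $v$ is therefore at least

$$\frac{r(v)}{r(\rho)}\prod_u\big(1+r(w')/c(u)\big)^{-1},$$

where $u$ ranges over the strict ancestors of $v$, and $w'$ is the child of $u$ off the path.

An incomplete run contributes at most $e^\delta$ to $\prod_u(1+r(w')/c(u))$. A complete run contributes at most $e^\delta$ before its last node and at most 2 at that node. The flows into terminal nodes sum to one, so

$$|W|=\sum_vr(v)\le r(\rho)\,(2e^\delta)^Re^{\delta(\ell+1)}.$$

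Finally, $r(\rho)\le K2^\ell$.

**Information.** Below every visited node $v$, the set $W$ contains a spread set of size $r(v)$. This holds at terminal nodes and propagates upward by (8).

Consider a complete run with top node $u$. Take such a set in each of its side branches. Their union has at least $\delta c(u)$ elements. Trim it to $c(u)$ elements if it is larger. The result is spread, because all nodes of the run have capacity $c(u)$. By Lemma 2, every set $Y$ below $u$ that contains it has $kZ_u(Y)\le\kappa$.

Now enlarge $W$ to $E$ by adding all leaves below one hidden terminal node at a time. Consider one step $A\subseteq B$, at the terminal node $v$. Let $u_1,\dots,u_R$ be the tops of the complete runs above $v$, and let $u_{R+1}=v$. Write $A_s,B_s$ for the parts of $A,B$ below $u_s$. Lemma 1(a), with $Y=A_s\setminus A_{s+1}$, gives

$$\Delta_{u_s}(A_s,B_s)\le\kappa\,\Delta_{u_{s+1}}(A_{s+1},B_{s+1}).$$

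If $u_1\ne\rho$, we apply the lemma once more, using $Z\le1$. Hence $\Delta_\rho(A,B)\le k\kappa^R$. There are at most $|W|$ steps, so $\Delta_\rho(W,E)\le k|W|\kappa^R$. Lemma 1(b) finishes the proof. ∎

**Theorem 1.** *Fix $k\ge2$ and $0<\sigma<1/k$. For $\sigma$-conditioned LTMs, as $\epsilon\to0$,*

$$J(\epsilon)=4^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}.$$

*Moreover, $J(\epsilon)\le\sigma^{-c_k}/\epsilon$ for all $0<\epsilon\le1$, where $c_k$ depends only on $k$.*

*Proof of the upper bounds.* By (9), $W$ is $\epsilon$-sufficient once

$$k^2K(2e^\delta)^{\ell+1}(2e^\delta\kappa)^R\le\epsilon.\tag{10}$$

We take the least such $R$.

Let $L=\log(1/\epsilon)$ and $g=\lceil\log_2(L/\log^2L)\rceil$. Then

$$\ell=O(L/\log^2L),\qquad\log K=O(\log L),\qquad-\log(2e^\delta\kappa)=(\tfrac12+o(1))\log L.$$

Thus $R=(2+o(1))L/\log L$, and (9) gives $|W|\le2^{(1+o(1))R}$.

For the second bound, choose $g$, depending only on $k$, so that $\kappa\le1/9$. Since $2e^\delta\le3$, (9) and (10) give $|W|\le3k^2K^29^{\ell+1}/\epsilon$. This is at most $\sigma^{-c_k}/\epsilon$, because $\ell=O_k(\log(1/\sigma))$ and $\sigma\le1/2$. ∎

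The matching lower bound is proved in Supplement A. It uses a complete binary tree of depth $m$ whose internal edges flip with probability of order $1/m$. Every one of its $2^m$ leaves retains information at least $m^{-(1/2+o(1))m}$ about the target, even given all the others.

## 6 Spectral Algorithm for All Queries

Theorem 1 reduces each query to a small marginal, which an observable representation can estimate. The topology may be impossible to recover, since (3) permits arbitrarily short edges. We therefore build an approximate tree from (6), following the reduction from tree metrics to ultrametrics used by Agarwala et al. (1999).

Given $\epsilon$, choose the parameters of Algorithm 1 as in the proof of Theorem 1, for conditioning $\sigma/2$ and information loss $\epsilon^2$. Let $\bar J$ be the resulting size bound in (9). For fixed $k$ and $\sigma$, we have $\bar J=\epsilon^{-o(1)}$.

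---
**Algorithm 2** Spectral Inference from Selected Evidence

**In:** Empirical tables $\widehat{\mathbb P}$ of at most three leaves, and a query $(i,E)$
**Out:** An estimate of $\mathbb P[X_i|x_E]$

1. If $|E|\le1$, return the empirical conditional distribution.
2. For distinct $j,j'\in E$, compute $\hat t(j,j')$ by (6), clipped to $[0,\bar t]$.
3. Starting from singletons, repeatedly merge the two clusters joined by the largest $\hat t$. Give the new node this value as its height $\tilde t$. Call the resulting tree $\widehat{\mathscr T}$.
4. Run Algorithm 1 on $\widehat{\mathscr T}$, and restrict the tree to its output $W$.
5. Choose a leaf $v^*\in W$ at or below each node $v$. At leaves put $\widehat{\boldsymbol F}_v=\boldsymbol I$. At a node $v$ with children $a,b$, put
$$\widehat{\boldsymbol B}_v=\widehat{\mathbb P}[(X_{a^*},X_{b^*}),X_i]\;\big(\widehat{\mathbb P}[X_{v^*},X_i]\big)_k^\dagger,\qquad\widehat{\boldsymbol F}_v=(\widehat{\boldsymbol F}_a\otimes\widehat{\boldsymbol F}_b)\widehat{\boldsymbol B}_v,$$
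where $(\cdot)_k^\dagger$ is the pseudo-inverse of the best rank-$k$ approximation.
6. Take row $x_W$ of $\widehat{\boldsymbol F}_\rho\,\widehat{\mathbb P}[X_{\rho^*},X_i]$, set its negative entries to zero, and normalize. A zero row is replaced by the uniform distribution.

---

Only one row of each $\widehat{\boldsymbol F}_v$ is needed, so a query takes a number of operations polynomial in $|E|$.

**Theorem 2.** *Fix known $k,S,\sigma$, and let $\epsilon,\gamma\in(0,1)$. There is $C=C(k,S,\sigma)$ with the following property. Given*

$$N\ge C\,\bar J^4\epsilon^{-2}\log(n/\gamma)=\epsilon^{-2-o(1)}\log(n/\gamma)$$

*independent samples from a $\sigma$-conditioned LTM of unknown topology, with probability at least $1-\gamma$ Algorithm 2 satisfies*

$$\mathbb E_{X_E}\big\|\widehat{\mathbb P}[X_i|X_E]-\mathbb P[X_i|X_E]\big\|_1\le4\epsilon$$

*simultaneously for all queries $(i,E)$.*

The proof is in Supplement B. For $\sigma<1/k$, small $\epsilon$ and constant $\gamma$, the sample size is optimal up to the factor $\epsilon^{-o(1)}$. To see this, take a star with positive CPTs that satisfies (3) strictly. At one unknown leaf, move mass $5\epsilon$ from one observed state to another, in every hidden state. This changes the distribution by $O(\epsilon^2)$ in KL divergence, while accurate answers to the queries with $E=\emptyset$ identify the leaf. Fano's inequality gives $N=\Omega(\epsilon^{-2}\log n)$.

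## 7 Discussion

**Fully observed models.** Parikh et al. (2011) observe experimentally that a Chow–Liu tree, which has in-degree one, approximates an LTM poorly. We can now say what in-degree is required.

**Theorem 3.** *Fix $k\ge2$, $0<\sigma<1/k$ and $\epsilon>0$.*

*(a) For every $\sigma$-conditioned LTM and every order of its $n$ leaves, some Bayesian network $\mathbb Q$ on the leaves, consistent with that order, has $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\epsilon$ and in-degree at most $n^{(\log4+o(1))/\log\log n}$.*

*(b) For all large $n$, some $\sigma$-conditioned LTM has $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\sqrt n$ for every Bayesian network $\mathbb Q$ on its leaves of in-degree at most $n^{1/(5\log\log n)}$.*

The proof is in Supplement A.

**The conditioning hypothesis.** Condition (3) is strong, since it bounds the total noise along every path. Some such condition is necessary for Theorem 1. Consider a symmetric binary star whose target copies the center and whose other leaves have correlation $n^{-1/2}$ with it. Majority vote extracts a constant amount of information, while a subset $W$ carries only $O(|W|/n)$.

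The upper bound in Theorem 1 uses (3) only for pairs that contain the target. It also covers the prediction of a hidden variable, by attaching a copy of that variable as a leaf. We have not determined the optimal dependence on $k$ and $\sigma$, and our constants are too large to suggest practical sample sizes.

## 8 Conclusion

The pairwise conditioning that supports spectral learning also limits how much evidence a prediction can use. For a fixed number of hidden states and fixed conditioning, we have determined this limit up to a factor $1+o(1)$ in the exponent. It explains why, in this class, all single-target queries can be learned from logarithmically many samples. It remains open whether the number of selected leaves can be made polynomial in $k$, $1/\sigma$ and $1/\epsilon$ jointly.

## References

Abbe, E., Cornacchia, E., Gu, Y., and Polyanskiy, Y. Stochastic block model entropy and broadcasting on trees with survey. In *COLT*, 2021.

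Agarwala, R., Bafna, V., Farach, M., Paterson, M., and Thorup, M. On the approximability of numerical taxonomy. *SIAM Journal on Computing*, 28, 1999.

Boix-Adserà, E., Bresler, G., and Koehler, F. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969, 2021.

Bresler, G. and Karzand, M. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48, 2020.

Choo, D., Dagan, Y., Daskalakis, C., and Kandiros, A.-V. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.

Cohen, S., Stratos, K., Collins, M., Foster, D., and Ungar, L. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *JMLR*, 15, 2014.

Fan, W.-T. and Roch, S. Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees. *Electronic Journal of Probability*, 23, 2018.

Gascuel, O. and Steel, M. Inferring ancestral sequences in taxon-rich phylogenies. *Mathematical Biosciences*, 227, 2010.

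Golowich, N., Moitra, A., and Rohatgi, D. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009.

Mossel, E., Neeman, J., and Sly, A. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26, 2016.

Parikh, A. P., Song, L., and Xing, E. P. A spectral algorithm for latent tree graphical models. In *ICML*, 2011.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. In *STOC*, 2018.

Steel, M. Recovering a tree from the leaf colourations it generates under a Markov model. *Applied Mathematics Letters*, 7, 1994.

Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT*, 13, 1973.

## Supplement A: Lower Bounds and Bayesian Networks

Consider a tree of uniform $\pm1$ variables. Edges between hidden nodes flip the sign with probability $p$, and edges to leaves flip it with probability $p_0$, where $0<p\le p_0\le1/4$.

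**Lemma 3.** *Suppose the path between leaves $i$ and $j$ has $m$ hidden nodes, all of degree three. For any set $A$ of other leaves,*

$$I(X_i;X_j|X_A)\ge(p_0^2\sqrt p/8)^{m+4}.$$

*Proof.* Put $q=1-p$, $\Lambda=\log(q/p)$ and $\Lambda_0=\log((1-p_0)/p_0)$. List the hidden nodes as $u_1,\dots,u_m$, starting next to $j$. Let $Y_s$ be the part of $X_A$ in the side branch at $u_s$, let $\mu_s^\pm$ be its law given $X_{u_s}=\pm1$, and let $b_s=\log(\mu_s^+(Y_s)/\mu_s^-(Y_s))$. The first edge of the branch flips with probability $p$ or $p_0$, so $|b_s|\le\Lambda$.

Define

$$\psi(z)=\log\frac{qe^z+p}{pe^z+q},\qquad z_1(x)=x+b_1,\qquad z_{s+1}(x)=\psi(z_s(x))+b_{s+1}.$$

By Bayes' rule,

$$\mathbb E[X_i|X_A,X_j=\pm1]=(1-2p_0)\tanh\big(z_m(\pm\Lambda_0)/2\big).\tag{11}$$

Let $\mathcal G$ be the event that $b_{s+1}z_s(0)\le0$ for all $s<m$. It depends only on $X_A$.

**The probability of $\mathcal G$.** The hidden path is all $+$, or all $-$, with probability $q^{m-1}/2$ each. By the arithmetic–geometric mean inequality,

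$$\mathbb P[\mathcal G]\ge q^{m-1}\sum_{y\in\mathcal G}\prod_s\sqrt{\mu_s^+(y_s)\mu_s^-(y_s)}.$$

The measure $\sqrt{\mu_s^+\mu_s^-}$ has mass at least $2\sqrt{pq}$, by data processing from the first edge of the branch. It is invariant under $y_s\mapsto-y_s$, which negates $b_s$. So it gives mass at least $\sqrt{pq}$ to each of $\{b_s\ge0\}$ and $\{b_s\le0\}$. Summing out $y_m,\dots,y_1$ in turn,

$$\mathbb P[\mathcal G]\ge q^{m-1}(pq)^{m/2}\ge(\sqrt p/2)^m.$$

**The influence of $X_j$ on $\mathcal G$.** The function $\psi$ is odd, increasing, 1-Lipschitz and bounded by $\Lambda$. On $\mathcal G$, the two terms of $z_{s+1}(0)$ have opposite signs. Thus $|z_s(0)|\le\Lambda$ for all $s$, and $|z_s(x)|\le\Lambda+\Lambda_0$ whenever $|x|\le\Lambda_0$. For $0\le z\le\Lambda+\Lambda_0$,

$$\psi'(z)=\frac{(1-2p)e^z}{(qe^z+p)(pe^z+q)}\ge\frac{p_0}2,\qquad\frac{d}{dz}\tanh\frac z2\ge\frac{e^{-z}}2\ge\frac{pp_0}2 .$$

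Both derivatives are even, and $\Lambda_0>1$. By the chain rule, the two means in (11) differ by at least $p(p_0/2)^m$.

Each value of $X_j$ has probability at least $p_0$ given $X_A$. Pinsker's inequality now gives

$$I(X_i;X_j|X_A)\ge\mathbb P[\mathcal G]\cdot\frac{p_0}4\,p^2(p_0/2)^{2m},$$

which implies the claim. ∎

**Meeting the hypothesis.** Take $p_0=(1-k\sigma)/8$ and $p=p_0/m$. In the trees below, each path has at most $2m$ edges between hidden nodes. All leaf correlations are therefore at least $1-4mp-4p_0=k\sigma$.

To obtain $k$ states, use the binary model with probability $2/k$. Otherwise set all nodes equal to one of $k-2$ new states, each with probability $1/k$. This is an LTM with block diagonal CPTs. The $k$th singular value of a pair table is the binary correlation divided by $k$, so (3) holds. For nonempty $A$, the information in Lemma 3 is multiplied by exactly $2/k$.

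**Proof of the lower bound in Theorem 1.** Attach $i$ to the root of a complete binary tree whose $2^m$ leaves form $E$. If $W$ omits a leaf $j$, the chain rule and Lemma 3 give

$$I(X_i;X_E|X_W)\ge I(X_i;X_j|X_{E\setminus\{j\}})\ge\exp\big(-(\tfrac12+o(1))\,m\log m\big).$$

This exceeds $\epsilon$ for some $m=(2-o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. For that $m$, we have $J(\epsilon)\ge2^m$. ∎

**Proof of Theorem 3.** For a network with parent sets $\mathrm{pa}(i)$ and a compatible order, the chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\sum_iI(X_i;X_{<i}\,|\,X_{\mathrm{pa}(i)}),$$

with equality when $\mathbb Q$ uses the conditionals of $\mathbb P$. Choosing $(\epsilon/n)$-sufficient parent sets proves (a).

For (b), let $m=\lfloor\log n/(3\log\log n)\rfloor$. Attach $\lfloor n/2^m\rfloor$ complete binary trees of depth $m$ to one hidden hub, and attach the remaining leaves directly to the hub. For large $n$, the permitted in-degree is at most $2^m-2$. In each subtree, the last leaf in the order therefore omits an earlier leaf of that subtree from its parents. The path between them has at most $2m-1$ hidden nodes, all of degree three. By Lemma 3, the corresponding term is at least $e^{-(1+o(1))m\log m}\ge n^{-1/3-o(1)}$. There are $n^{1-o(1)}$ subtrees, so the sum exceeds $\sqrt n$. ∎

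## Supplement B: Proof of Theorem 2

Here $C$ denotes constants that depend only on $k,S,\sigma$. By Hoeffding's inequality, $C\eta^{-2}\log(n/\gamma)$ samples make every table of at most three leaves accurate to $\eta$ in $\ell_1$, with probability at least $1-\gamma$. We work on this event, with $\eta=\epsilon/(C_0\bar J^2)$ for a large constant $C_0$. The rest of the argument is deterministic, so it applies to all queries at once.

For a distribution $P$ and a nonnegative measure $Q$ on pairs $(x,y)$, the triangle inequality gives

$$\mathbb E_P\|P(\cdot|Y)-Q(\cdot|Y)\|_1\le2\|P-Q\|_1,\tag{12}$$

however conditionals on null events are defined. This settles $|E|\le1$, so assume $|E|\ge2$.

**Lemma 4.** *For each $U\subseteq E$ with $|U|\ge2$, there is an LTM $\mathbb Q$ on the restriction $\widehat{\mathscr T}|_U$, hung from $i$, such that $\|\mathbb Q-\mathbb P[X_U,X_i]\|_1\le C|U|\eta$.*

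*Proof.* By (3), (6) and Weyl's inequality, $|\hat t(j,j')-t(j\wedge j')|\le\eta_1:=C\eta$. Step 3 merges $j$ and $j'$ at the height $\max\min_s\hat t(j_s,j_{s+1})$, where the maximum is over chains of leaves from $j$ to $j'$. Every chain satisfies $\min_st(j_s\wedge j_{s+1})\le t(j\wedge j')$. So the merge height is also within $\eta_1$ of $t(j\wedge j')$.

Consider an edge from $u$ to a hidden child $v$ in the true tree restricted to $U$, and let $\tau=t(v)-t(u)$.

If $\tau>2\eta_1$, the leaves of $U$ below $v$ merge with one another before they merge with any other leaf of $U$. They form a rooted subtree of $\widehat{\mathscr T}|_U$.

If $\tau\le2\eta_1$, then (4) and $1-x\le-\log x$ give

$$\sum_b\sum_a\mathbb P[X_u=a|X_v=b]\,\mathbb P[X_v=b|X_u=a]=\|\boldsymbol C_{uv}\|_F^2\ge k-\tau.$$

Each inner sum is at most 1, and hence at least $1-\tau$. So each $b$ has some $a$ with $\mathbb P[X_v=b|X_u=a]\ge1-\tau$. Since $\tau<1/2$, this defines a permutation. Replacing the CPT by that permutation changes the distribution by at most $2\tau$ in $\ell_1$.

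Make this replacement on all edges of the second kind, of which there are at most $|U|$, and contract them. The resulting model lives on a tree that $\widehat{\mathscr T}|_U$ refines. Splitting nodes into identical copies gives $\mathbb Q$. ∎

The next lemma is the usual error propagation for observable representations (Hsu et al., 2009; Cohen et al., 2014). We include it for completeness.

**Lemma 5.** *Let $\mathbb Q$ be a $(\sigma/2)$-conditioned LTM on $\widehat{\mathscr T}|_W$, hung from $i$. Suppose the input tables on $W\cup\{i\}$ are within $\eta'$ of those of $\mathbb Q$, with $|W|\eta'$ sufficiently small. Then $\widehat{\boldsymbol F}_\rho\widehat{\mathbb P}[X_{\rho^*},X_i]$ is within $C|W|\eta'$ of $\mathbb Q[X_W,X_i]$ in entrywise $\ell_1$ norm.*

*Proof.* Let $\|\cdot\|$ be the $\ell_1\to\ell_1$ operator norm, which is multiplicative under $\otimes$. Put $\boldsymbol O_v=\mathbb Q[X_{v^*}|X_v]$. For hidden $v$ with children $a,b$, put $\boldsymbol G_v=\mathbb Q[(X_a,X_b)|X_v]$. The exact tables in step 5 are

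$$(\boldsymbol O_a\otimes\boldsymbol O_b)\boldsymbol G_v\,\mathbb Q[X_v,X_i]\qquad\text{and}\qquad\boldsymbol O_v\,\mathbb Q[X_v,X_i].$$

Both factors of the second table have rank $k$, and $\sigma_k(\boldsymbol O_v)\ge\sigma/2$. The exact operator therefore satisfies $\boldsymbol B_v\boldsymbol O_v=(\boldsymbol O_a\otimes\boldsymbol O_b)\boldsymbol G_v$.

The truncated pair table has rank $k$ and is within $2\eta'$ of the exact one in spectral norm. For matrices of equal rank, $\|\boldsymbol M^\dagger-\boldsymbol N^\dagger\|_2\le2\|\boldsymbol M^\dagger\|_2\|\boldsymbol N^\dagger\|_2\|\boldsymbol M-\boldsymbol N\|_2$ (Wedin, 1973). Let $\boldsymbol\Pi_v$ be the orthogonal projection onto the range of the truncated table. Then

$$\|\widehat{\boldsymbol B}_v\boldsymbol O_v-(\boldsymbol O_a\otimes\boldsymbol O_b)\boldsymbol G_v\|\le C\eta',\qquad\|\boldsymbol\Pi_v\boldsymbol O_v-\boldsymbol O_v\|\le C\eta'.\tag{13}$$

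In particular, $\sigma_k(\boldsymbol\Pi_v\boldsymbol O_v)\ge\sigma/4$. Since $\widehat{\boldsymbol F}_v=\widehat{\boldsymbol F}_v\boldsymbol\Pi_v$, it follows that

$$\widehat{\boldsymbol F}_v=\widehat{\boldsymbol F}_v\boldsymbol O_v(\boldsymbol\Pi_v\boldsymbol O_v)^\dagger.$$

Let $W_v$ be the set of leaves below $v$, and let $e_v=\|\widehat{\boldsymbol F}_v\boldsymbol O_v-\mathbb Q[X_{W_v}|X_v]\|$, which is zero at leaves. The last identity gives $\|\widehat{\boldsymbol F}_v\|\le C(1+e_v)$. Together with (13), this yields

$$1+e_v\le(1+e_a)(1+e_b)(1+C\eta').$$

Hence $e_\rho\le(1+C\eta')^{|W|}-1\le C|W|\eta'$. The final error is at most $e_\rho+\|\widehat{\boldsymbol F}_\rho\|\eta'$. ∎

**Completion of the proof.** By Proposition 1, the true model has an $\epsilon^2$-sufficient set $W^*$ with $|W^*|\le\bar J$. The size bound in (9) is purely combinatorial, so the algorithm's set also has $|W|\le\bar J$. Apply Lemma 4 to $U=W\cup W^*$. It gives a model $\mathbb Q$ at distance $\xi\le C\bar J\eta$ from $\mathbb P[X_U,X_i]$.

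For large $C_0$, the model $\mathbb Q$ is $(\sigma/2)$-conditioned. By (6), its heights are within $C\bar J\eta$ of $\tilde t$. This is at most $\delta$, because $\bar J\ge K\ge1/\delta$.

Next, $W$ is also a possible output of Algorithm 1 on $\widehat{\mathscr T}|_U$:

- The spread subsets of $U$ are the same in both trees. A constraint at a suppressed node is either vacuous or implied by the constraint at its first retained descendant.
- Every visited nonterminal node is retained, since $W$ meets both of its branches.
- The value of $r$ at each visited node is unchanged, since a subset of $W$ attains it. Here we identify a suppressed terminal node with its first retained descendant.

The sums and counters therefore agree in the two executions. Applying Proposition 1 to $\mathbb Q$ gives $I_{\mathbb Q}(X_i;X_U|X_W)\le\epsilon^2$. Since $U\supseteq W^*$, we also have $I_{\mathbb P}(X_i;X_E|X_U)\le\epsilon^2$.

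Pinsker's inequality and (12) now give

$$\mathbb E_{\mathbb P}\|\mathbb P[X_i|X_E]-\mathbb Q[X_i|X_U]\|_1\le\sqrt2\,\epsilon+2\xi .$$

Apply Lemma 5 with $\eta'=\eta+\xi$. Setting negative entries to zero cannot increase the distance to $\mathbb Q$, so the same two inequalities give

$$\mathbb E_{\mathbb Q}\|\mathbb Q[X_i|X_U]-\widehat{\mathbb P}[X_i|X_W]\|_1\le\sqrt2\,\epsilon+C\bar J^2\eta ,$$

where $\widehat{\mathbb P}[X_i|X_W]$ is the output of Algorithm 2. Replacing $\mathbb E_{\mathbb Q}$ by $\mathbb E_{\mathbb P}$ adds at most $2\xi$. The total error is at most $2\sqrt2\,\epsilon+C\bar J^2\eta$, which is at most $4\epsilon$ for large $C_0$. ∎
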